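\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\calI}{\mathcal I}
\title{Repairing actuator schedules by random exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each actuator of a discrete-time linear system is to be used in one time
slot, and a graph of maximum degree $\Delta\geq1$ lists the pairs that must
be kept apart. We start from a schedule that preserves all tail
reachability spaces and exchange two actuators at a time, preserving these
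spaces at every step. Let $\rho$ be the rank of the input matrix. For every
system and every such starting schedule, exchanges can remove the conflicts
from all but the last $O(\Delta\log^3(2\rho\Delta))$ slots. They can remove
all conflicts if the smallest nonzero controllability index is at least
$C\Delta\log^5(2\rho\Delta)$, where $C$ is an absolute constant. Both bounds
are optimal up to the logarithmic factors. The number of conflicts may rise
during the repair; a guarantee of strict descent would need an index of
order $\Delta\rho$. The procedure is randomized and runs in expected
polynomial time on rational data. The argument also applies to any matroid
of rank $\rho$ that is partitioned into at least
$C\Delta\log^5(2\rho\Delta)$ bases. It finds a partition into conflict-free
bases in expected polynomial time. If the matroid is representable in
characteristic zero, such a partition can be reached by single symmetric
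exchanges.
\end{abstract}

\section{Introduction}

An actuator schedule specifies the time slots in which each actuator of a
control system may act. In a one-use schedule, every actuator receives
exactly one slot. Certain pairs of actuators must be kept in different
slots. They form the edges of a simple graph $H$, whose maximum degree we
denote by $\Delta$. A schedule is compatible if, from every slot onward,
its terminal directions form a basis of the corrections available to the
fully actuated system. We are given a compatible schedule and may exchange
the slots of two actuators whenever the result is again compatible. We ask
when such exchanges lead to a schedule without conflicts.

K{\k{e}}dzierski and Kraso\'n introduced compatible schedules in
\cite{KKbases} and posed the repair question in \cite{KKrepair}. They show
that the number of conflicts can always be reduced if every actuator, in
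every compatible schedule, has more than $(2\Delta-1)\rho-2\Delta$ exchange
partners. Here $\rho$ is the largest slot size. This condition has to be
certified separately for each system. For $\rho$ decoupled chains of equal
length, it requires a horizon of order $\Delta\rho$. They also give an
example in which strict descent fails but a longer sequence of exchanges
succeeds. Other constraints on actuator schedules are surveyed in
\cite{Survey}.

When all $N$ slots have the same size, a compatible schedule is a partition
of a matroid into $N$ bases. If the matroid is a direct sum of rank-one
matroids, finding a conflict-free partition is the strong coloring problem.
Alon \cite{Alon} proved that $O(\Delta)$ colors suffice, and Haxell
\cite{Haxell} obtained $3\Delta-1$. For a general matroid, one can find
$N+\Delta$ conflict-free independent sets covering the ground set in
polynomial time; see \cite[Section~4]{BCCLR} and the earlier work
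\cite{AMPZ}. A schedule has no room for extra classes. H\"orsch, Kaiser and
Kriesell \cite{HKK} conjecture that none are needed when $H$ is a disjoint
union of cliques with fewer than $N$ vertices.

Reaching a conflict-free partition by exchanges is a further problem.
White \cite{White} conjectured that symmetric exchanges connect any two
partitions of a matroid into bases. Laso\'n \cite{Lason} proved this, up to
the order of the bases, when their number is large in terms of the rank.
Larson \cite{Larson} found a binary counterexample to the general
conjecture. For slots of unequal sizes, connectivity fails over the reals
(Proposition~\ref{prop:frozen}). The closest tool to ours is due to Oki and
Schwarcz \cite{OS}. Using a Pl\"ucker relation, they show that in
characteristic zero any subset of one basis can be moved into another by
single exchanges, as in the multiple exchange theorem of Greene and Woodall
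\cite{Greene,Woodall}. Their theorem does not bound the length of the
sequence, and they leave its algorithmic version open.

Our main result is that exchanges repair every compatible schedule when the
smallest nonzero controllability index is at least
$C\Delta\log^5(2\rho\Delta)$ (Theorem~\ref{thm:main}). The condition is
checked by rank computations, and its dependence on $\rho$ is
polylogarithmic. With no condition on the indices, exchanges still clear
all but the last $O(\Delta\log^3(2\rho\Delta))$ slots
(Theorem~\ref{thm:early}). Both procedures take expected polynomial time on
rational data. Unlike the procedure of \cite{KKrepair}, they may increase
the number of conflicts temporarily. We first show that a biased random
walk moves half of any prescribed set out of a slot. We cannot choose which
actuators enter in return. We control them by preparing separate groups of
slots with random marks. Examples at the end show that both bounds are
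optimal up to the logarithmic factors and that strict descent cannot attain
them.

\section{Schedules and controllability indices}

We follow the notation of \cite{KKrepair}. The system is
\[
 x_k=Ax_{k-1}+Gu_k,\qquad k=1,\ldots,N,
\]
with $A\in\R^{d\times d}$ and $G=[g_1,\ldots,g_d]\in\R^{d\times d}$.
Let $E=\{1,\ldots,d\}$ be the set of actuators. A one-use schedule
$\tau:E\to\{1,\ldots,N\}$ allows only the actuators of $I_k=\tau^{-1}(k)$
to act in slot $k$. Put
\begin{gather*}
 W_k=\Col[\,A^{N-k}G\mid\cdots\mid AG\mid G\,],\qquad W_{N+1}=0,\\
 V_k=W_k/W_{k+1},\qquad r_k=\dim V_k,\qquad v_{k,i}=A^{N-k}g_i+W_{k+1},
\end{gather*}
and assume $W_1=\R^d$. The partition $\calI=(I_1,\ldots,I_N)$ is
\emph{compatible} if $(v_{k,i})_{i\in I_k}$ is a basis of $V_k$ for every
$k$. Equivalently, for every $k$, the terminal directions
$A^{N-\tau(i)}g_i$ with $\tau(i)\geq k$ form a basis of the tail
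reachability space $W_k$. A compatible starting partition is always given.

A \emph{compatible exchange} swaps two actuators from different slots and
yields a compatible partition. Let $c^{(k)}_{ab}$ be the coefficient of
$v_{k,a}$ when $v_{k,b}$ is expanded in the current basis of $V_k$. Swapping
$a\in I_k$ with $b\in I_\ell$ is compatible exactly when
$c^{(k)}_{ab}c^{(\ell)}_{ba}\ne0$ \cite[Proposition~1]{KKrepair}.

The conflict graph $H$ has vertex set $E$ and maximum degree $\Delta\geq1$.
A set of actuators is \emph{conflict-free} if it contains no edge of $H$.
A partition is conflict-free if all its slots are. All logarithms have base
two, and all implied constants are absolute.

\paragraph{Maps between slots}
For $k<N$ we have $AW_{k+1}\subseteq W_k$ and $AW_{k+2}\subseteq W_{k+1}$.
Hence $A$ induces a map $V_{k+1}\to V_k$ that sends $v_{k+1,i}$ to
$v_{k,i}$. It is onto, because the vectors $v_{k,i}$ span $V_k$. Thus
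\[
 r_1\leq\cdots\leq r_N=\rho,\qquad \rho=\operatorname{rank}G.
\]
Between slots of equal size, these maps are invertible. Consequently,
\begin{equation}\label{eq:map}
 r_k\leq r_\ell\quad\Longrightarrow\quad
 \text{some linear map }V_\ell\to V_k\text{ sends each }v_{\ell,i}
 \text{ to }v_{k,i}.
\end{equation}
The nonzero controllability indices of $(A,G)$ are the numbers
$|\{k:r_k\geq j\}|$ for $1\leq j\leq\rho$. The smallest of them is
\[
 \nu=|\{k:r_k=\rho\}|.
\]
So the last $\nu$ slots are those of full size.

\paragraph{Determinants}
Fix a nonzero determinant form $\omega_k$ on each $V_k$. We apply it to a
list of actuators through their vectors $v_{k,i}$. In a basis adapted to
the spaces $W_k$, the terminal matrix $[A^{N-\tau(i)}g_i]_{i\in E}$ of a
compatible schedule is block triangular after its columns are sorted by
slot. Its absolute determinant is therefore a fixed multiple of
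$\prod_k|\omega_k(I_k)|$. Let $\Gamma$ be the ratio of the largest to the
smallest of these values over all compatible schedules, and set
\[
 \Theta=\rho^2\bigl(\rho\log(2\rho)+\log\Gamma\bigr).
\]
This quantity enters only the bounds on the number of exchanges. At most
the last $d$ slots are nonempty, so only powers $A^j$ with $j<d$ occur in a
terminal matrix. For rational $A$ and $G$, it follows that $\Theta$ is
polynomial in the bit size of the input.

\section{Moving half of a set}

Fix a compatible partition, distinct slots $k,\ell$ with $r_k\leq r_\ell$,
and a nonempty set $X\subseteq I_k$. Write
\[
 m=|X|,\qquad R=I_k\setminus X,\qquad Y=I_\ell,\qquad U=X\cup Y.
\]
An $m$-element set $S\subseteq U$ describes the partition with $R\cup S$ in
slot $k$ and $U\setminus S$ in slot $\ell$. Fix orders on $R$ and $U$. List
the members of $S$ and then those of $U\setminus S$, and let $\varepsilon$
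be the sign of this permutation of $U$. The number
\[
 \psi(S)=\varepsilon\,\omega_k(R,S)\,\omega_\ell(U\setminus S)
\]
does not depend on the order within either list. It is nonzero exactly when
the partition is compatible. For any $S\subseteq U$ put $y(S)=|S\cap Y|$.
We give an $m$-element set the weight
\[
 \pi(S)=w^{2y(S)}\psi(S)^2,\qquad w=2\rho.
\]
We abbreviate $Q\cup\{b\}$ to $Q+b$.

\paragraph{The walk}
Start at $S=X$. At each step, choose $a\in S$ uniformly and put
$Q=S\setminus\{a\}$. Choose $b\in U\setminus Q$ with probability
proportional to $\pi(Q+b)$, and move to $Q+b$. Stop as soon as
$y(S)\geq m/2$. A step with $b\ne a$ is a compatible exchange, and
\[
 \frac{\pi(Q+b)}{\pi(S)}
 =\bigl(c^{(k)}_{ab}c^{(\ell)}_{ba}\bigr)^2\,w^{2(y(Q+b)-y(S))}.
\]
Thus the probabilities are obtained from the exchange tests of the current
partition.

\begin{proposition}[Half exchange]\label{prop:half}
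The walk stops after an expected number of $O(\Theta)$ steps. At least half
of the actuators of $X$ are then in slot $\ell$, and no actuator of
$I_k\setminus X$ has moved.
\end{proposition}

\begin{proof}
The second sentence follows from $|X\setminus S|=y(S)$. For the first, we
use the Pl\"ucker relation that also underlies \cite{OS}:
\begin{equation}\label{eq:plucker}
 \sum_{b\in U\setminus Q}\psi(Q+b)=0
 \qquad(Q\subseteq U,\ |Q|=m-1).
\end{equation}
To check it for slots of different sizes, write
$U\setminus Q=\{b_0,\ldots,b_r\}$, where $r=r_\ell$. Cramer's rule in
$V_\ell$ gives
\[
 \sum_{j=0}^r(-1)^j\,
 \omega_\ell(b_0,\ldots,\widehat{b_j},\ldots,b_r)\,v_{\ell,b_j}=0.
\]
Apply the map \eqref{eq:map} and then the linear form
$\omega_k(R,Q,\cdot)$. Up to a common sign, the result is
\eqref{eq:plucker}.

Let $P$ be the transition operator of the walk without the stopping rule,
on the states with $\psi(S)\ne0$. Put
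$\langle f,g\rangle=\sum_S\pi(S)f(S)g(S)$. For $|Q|=m-1$, let
$\pi_Q=\sum_b\pi(Q+b)$, and let $\bar f_Q$ be the $\pi$-weighted mean of
the values $f(Q+b)$. We take $\bar f_Q=0$ if $\pi_Q=0$. Then
\[
 \langle f,Pg\rangle=\frac1m\sum_Q\pi_Q\bar f_Q\bar g_Q,
\]
so $P$ is self-adjoint and positive semidefinite. Moreover,
\[
 \mathcal E(f):=\langle f,f\rangle-\langle f,Pf\rangle
 =\frac1m\sum_Q\sum_{b\in U\setminus Q}
   \pi(Q+b)\bigl(f(Q+b)-\bar f_Q\bigr)^2.
\]
Let $B$ be the set of states with $y(S)<m/2$. We claim that
\begin{equation}\label{eq:dirichlet}
 \mathcal E(f)\geq\frac{\langle f,f\rangle}{8\rho^2}
 \qquad\text{whenever $f$ vanishes outside $B$.}
\end{equation}

Put $\phi=f\psi$, with $\phi=0$ where $\psi=0$, and define
\[
 \phi_X(Q)=\sum_{b\in X\setminus Q}\phi(Q+b),\qquad
 \phi_Y(Q)=\sum_{b\in Y\setminus Q}\phi(Q+b).
\]
For a function $g$ on subsets of a given size, write
$\|g\|^2=\sum_Z w^{2y(Z)}g(Z)^2$. In particular,
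$\|\phi\|^2=\langle f,f\rangle$. We need three estimates.

First, \eqref{eq:plucker} gives
\[
 \phi_X(Q)+\phi_Y(Q)
 =\sum_{b\in U\setminus Q}\psi(Q+b)\bigl(f(Q+b)-\bar f_Q\bigr).
\]
The sum has $r+1$ terms, and $y(Q)\leq y(Q+b)$. The Cauchy--Schwarz
inequality therefore yields
\begin{equation}\label{eq:first}
 \|\phi_X+\phi_Y\|^2\leq(r+1)m\,\mathcal E(f)\leq2\rho^2\mathcal E(f).
\end{equation}

Second, $\phi_Y(Q)$ has at most $r$ terms. Each set $S$ occurs as $Q+b$
with $b\in Y$ in $y(S)\leq m$ ways, and then $y(Q)=y(S)-1$. Hence
\begin{equation}\label{eq:second}
 \|\phi_Y\|^2\leq\frac{rm}{w^2}\|\phi\|^2\leq\frac14\|\phi\|^2.
\end{equation}

Third, every function $g$ on the $n$-element subsets of $X$ satisfies the
standard identity
\[
 \sum_{|Z'|=n-1}\Bigl(\sum_{Z\supset Z'}g(Z)\Bigr)^2
 -\sum_{|Z'|=n+1}\Bigl(\sum_{Z\subset Z'}g(Z)\Bigr)^2
 =(2n-m)\sum_Z g(Z)^2,
\]
where all sets lie in $X$. Indeed, the two sums on the left have the same
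mixed terms, while $g(Z)^2$ occurs $n$ times in the first and $m-n$ times
in the second. Fix $Y'\subseteq Y$ with $|Y'|<m/2$, and take
$g(Z)=\phi(Z\cup Y')$ and $n=m-|Y'|$. Then $2n-m\geq1$. Drop the second
sum, multiply by $w^{2|Y'|}$, and add over $Y'$. Since $\phi$ vanishes
outside $B$, we obtain
\begin{equation}\label{eq:third}
 \|\phi_X\|^2\geq\|\phi\|^2.
\end{equation}
By \eqref{eq:second} and \eqref{eq:third},
$\|\phi_X+\phi_Y\|\geq\|\phi\|/2$. Together with \eqref{eq:first}, this
proves \eqref{eq:dirichlet}.

It follows that the restriction $P_B$ of the matrix $P$ to $B$ has operator
norm at most $1-1/(8\rho^2)$. The probability that the walk has not stopped
after $t$ steps is
\[
 \frac{\langle\mathbf 1_{\{X\}},P_B^t\mathbf 1_B\rangle}{\pi(X)}
 \leq e^{-t/(8\rho^2)}\sqrt{\frac{\pi(B)}{\pi(X)}}
 \leq e^{-t/(8\rho^2)}(8\rho)^{\rho/2}\,\Gamma.
\]
For the last inequality, $B$ has at most $4^\rho$ members, each of weight
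at most $w^\rho\Gamma^2\pi(X)$. Summing the smaller of this bound and one
over $t\geq0$ gives $O(\Theta)$.
\end{proof}

We call one run of the walk a \emph{push} of $X$ from slot $k$ to slot
$\ell$. A push of the empty set does nothing. Only two properties of a push
are used below.
\begin{enumerate}
\item[(P1)] At least half of $X$ moves to slot $\ell$, and equally many
actuators move from slot $\ell$ to slot $k$. We call the latter the
\emph{newcomers}. Every other actuator ends in the slot where it started.
\item[(P2)] For a fixed system, the outcome depends only on the two slots,
their contents, the set $X$, and fresh random choices.
\end{enumerate}
The bound of Proposition~\ref{prop:half} holds for every starting
partition. Hence a procedure that makes $n$ pushes in expectation takes
$O(n\Theta)$ steps in expectation.

\section{Repair outside the last slots}\label{sec:early}

The newcomers in a push may be neighbors of the actuators that we have
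kept. To avoid this, we first prepare slots with no edges of $H$ between
them. Each is prepared inside its own group of slots, using random marks.
By (P2), the process in one group sees the other groups only through tests
on these marks. The next lemma shows that the tests reveal little. It is a
domination statement of the kind studied in \cite{LSS}.

\begin{lemma}[Random marks]\label{lem:marks}
Let $K$ be a finite graph of maximum degree at most $D\geq1$, and let $U$
be a set of vertices containing no edge. Mark the vertices of $K$
independently with probability $p=1/(4D)$. Call a vertex \emph{free} if it
is marked and has no marked neighbor. Then each $e\in U$ is free with
conditional probability at least $p/2$, given which other vertices of $U$
are free.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be an event of positive probability that specifies which
vertices of $U\setminus\{e\}$ are free. Let $u$ be a neighbor of $e$; then
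$u\notin U$. Once all marks outside $U$ are fixed, the vertices of $U$ are
free independently, each with probability $p$ or $0$. Changing $u$ from
unmarked to marked changes at most $D$ of these probabilities from $p$ to
$0$. This multiplies the probability of $\mathcal A$ by at most
$(1-p)^{-D}$. Averaging over the other outside marks gives
\[
 \Pr(\mathcal A,\ u\text{ marked})
 \leq\frac{p}{(1-p)^{D+1}}\Pr(\mathcal A,\ u\text{ unmarked})
 \leq2p\Pr(\mathcal A),
\]
since $(1-p)^{D+1}\geq1-2Dp=1/2$. Given $\mathcal A$, some neighbor of $e$
is therefore marked with probability at most $2pD=1/2$. Because $U$
contains no edge, the mark of $e$ is independent of $\mathcal A$ and the
marks of its neighbors taken together. The claim follows.
\end{proof}

For a set $J$ of slots, let $E_J=\bigcup_{k\in J}I_k$, and let $\Delta_J$
be the maximum degree of the graph induced by $H$ on $E_J$. Exchanges
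within $J$ change neither $E_J$ nor $\Delta_J$. Let $L$ be a positive
integer, to be chosen later. A \emph{working set} is a set $J$ of nonempty
slots with $|E_J|\leq2^L$. We often use the following greedy bound. If a
set $Z$ induces a graph of maximum degree less than an integer $s$, then
$Z$ has a conflict-free subset of size at least $|Z|/s$.

\begin{proposition}[A conflict-free union of slots]\label{prop:union}
Let $D$ and $t$ be positive integers, and put $M=400DL^3$. Suppose that a
working set $J$ with $\Delta_J\leq D$ consists of $t$ target slots and $tM$
helper slots. Suppose also that every helper is at least as large as every
target. Then an expected number of $O(tM)$ pushes within $J$ makes the
union of the targets conflict-free.
\end{proposition}

\begin{proof}
Put $T=8L^2$. From the helpers form $tT$ disjoint groups, each with
$48DL+1$ slots. This is possible because $T(48DL+1)\leq M$. In each group,
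call one slot of smallest size the \emph{collector}.

We first prepare the collectors. Let $K$ be the graph on the actuators of
all groups formed by those edges of $H$ that join different groups. Mark
its vertices as in Lemma~\ref{lem:marks}. In each group, visit the other
$48DL$ slots once each. At every visit, push the non-free members of the
collector to the visited slot.

Fix a group. We test whether an actuator is free only when it first appears
in the collector. The newcomers at a visit come from a slot not visited
before, so none of them has been tested. By (P2), the history of this group
is determined by its earlier tests and by random choices independent of the
marks. The actuators of the group contain no edge of $K$.
Lemma~\ref{lem:marks}, averaged over the other untested actuators, shows
that each newcomer is free with probability at least $1/(8D)$, given this
history. By (P1), at least half of the non-free members are replaced at
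each visit. Their expected number is thus multiplied by at most
$1-1/(16D)$.

After all visits, the expected number of non-free actuators in all
collectors is at most $2^Le^{-3L}$. Also, the probability that some
actuator of the groups has $4L$ or more marked neighbors in $H$ is at most
\[
 2^L\binom{D}{4L}(4D)^{-4L}\leq2^L4^{-4L}.
\]
These two bounds have sum less than $1/2$. If either failure occurs, we
repeat this stage from the current partition with new marks. After at most
two attempts on average, every collector consists of free actuators and
induces a graph of maximum degree less than $4L$. No edge of $H$ joins two
collectors, since free vertices are not adjacent in $K$.

Now give each target $T$ collectors of its own. In a target $k$, maintain a
set $Z\subseteq I_k$ of accepted actuators, initially empty. For each of
its collectors in turn, push $I_k\setminus Z$ to that collector. Then add
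to $Z$ a conflict-free set containing at least a fraction $1/(4L)$ of the
newcomers. Each round multiplies $|I_k\setminus Z|$ by at most $1-1/(8L)$.
After $T$ rounds this number is at most $2^Le^{-L}<1$, so $I_k=Z$.

The union of the targets now consists of one conflict-free subset from each
prepared collector. There are no edges between these subsets.
\end{proof}

\begin{theorem}[Repair outside the last slots]\label{thm:early}
There is an absolute constant $C_0$ with the following property. From every
compatible partition, a sequence of compatible exchanges leads to a
partition in which $I_k$ is conflict-free for all
\[
 k\leq N-C_0\Delta\log^3(2\rho\Delta).
\]
A randomized procedure finds such a sequence in an expected number of
$O(N^2\Theta)$ steps.
\end{theorem}

\begin{proof}
Let $L$ be the least positive integer with
$\rho(400\Delta L^3+1)\leq2^L$. Then $L=O(\log(2\rho\Delta))$. Put
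$M=400\Delta L^3$ and treat the nonempty slots $k\leq N-M$ in increasing
order. For each, apply Proposition~\ref{prop:union} with $D=\Delta$, the
single target $k$, and the helpers $k+1,\ldots,k+M$. These slots form a
working set, and their sizes are nondecreasing. Earlier slots are not
touched again. The expected number of pushes is $O(NM)$, and $M<N$ if any
slot is treated.
\end{proof}

\section{Complete repair}\label{sec:complete}

Proposition~\ref{prop:union} may leave conflicts in its helpers. When there
are enough slots of equal size, we can set aside a reserve that absorbs the
actuators of the last helpers. This is efficient if each of those slots
induces a graph of small degree. The next lemma spreads the neighbors of
every actuator over all slots of a working set.

\begin{lemma}[Spreading the neighbors]\label{lem:spread}
Let $D\geq1$ be real. Let $J$ be a working set of slots of equal size, with
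$\Delta_J\leq D$ and $|J|\geq320DL^2$. An expected number of $O(|J|^2)$
pushes within $J$ gives a partition in which every actuator of $E_J$ has at
most $12\max\{\sqrt D,L\}$ neighbors in each slot of $J$.
\end{lemma}

\begin{proof}
Put $n=\lceil\sqrt D\rceil$ and $s=12\max\{\sqrt D,L\}$. Choose $12Ln+1$
disjoint subsets of $J$, each with $6Ln$ slots, and call them
\emph{windows}. They use at most $78L^2n^2\leq312DL^2$ slots. For all
$e\in E_J$ and $k\in J$, draw independent bits $\alpha(e,k)$ and
$\beta(e,k)$, each equal to one with probability $1/n$. We aim to put every
$e$ in a slot $k$ for which at least one of these two bits is one.

Except with probability at most $4^Le^{-6L}$, every actuator $e$ has a slot
$\ell$ with $\beta(e,\ell)=1$ in every window. Assume this holds. We run
one phase for each slot $k\in J$. In this phase, a member $e$ of $I_k$ is
\emph{rejected} if $\alpha(e,k)=0$. Visit $12Ln$ windows that do not
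contain $k$, once each. At a visit, assign each rejected $e$ to a slot
$\ell$ of the window with $\beta(e,\ell)=1$. Push to every slot of the
window the set assigned to it. Then read $\alpha(e,k)$ for the newcomers.

The bits $\alpha(\cdot,k)$ are read only in this phase. The newcomers come
from slots not used earlier in the phase, so their bits are unread. At
least half of the rejected actuators are replaced at each visit. Their
expected number is therefore multiplied by at most $1-1/(2n)$. Summing over
$k$, the probability that some phase ends with a rejected actuator is at
most $2^Le^{-6L}$.

Suppose no phase ends in this way. After its own phase, slot $k$ gains only
actuators $e$ with $\beta(e,k)=1$. Thus the aim is achieved. The number of
neighbors of an actuator in slot $k$ is now bounded by the sum of their
bits for $k$. This sum has mean at most $2D/n\leq s/6$. By the Chernoff
bound, it exceeds $s$ with probability at most $(e/6)^s\leq2^{-12L}$.
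There are at most $4^L$ choices of an actuator and a slot.

The total failure probability is at most
$4^Le^{-6L}+2^Le^{-6L}+4^L2^{-12L}<1/2$. An attempt uses at most $|J|^2$
pushes. After a failure we repeat it from the current partition.
\end{proof}

\begin{proposition}[Repair for small degree]\label{prop:small}
There is an absolute constant $C_1$ with the following property. Let $D$ be
an integer with $1\leq D\leq210^4L^2$. Let $J$ be a working set of slots of
equal size, with $\Delta_J\leq D$ and $|J|\geq C_1DL^5$. Then an expected
number of $O(|J|^2)$ pushes within $J$ makes every slot of $J$
conflict-free.
\end{proposition}

\begin{proof}
Put
\[
 M=400DL^3,\qquad s=\lfloor12\max\{\sqrt D,L\}\rfloor+1,\qquad t=2D+4sL.
\]
Then $s=O(L)$ and $t=O(L^2)$. Choose $C_1$ so that $|J|\geq2tM$.

Select $M$ disjoint \emph{teams}, each consisting of $t$ slots. At least
$tM$ slots lie outside the teams. Apply Proposition~\ref{prop:union} to
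each team in turn, always using the same $tM$ outside slots as helpers.
The union of the slots in each team becomes conflict-free.

Next fix a set $J_0$ of $M$ slots outside the teams. With $J_0$ as helpers,
apply Proposition~\ref{prop:union} to each other slot outside the teams.
All conflicts now lie in $J_0$. Since $M\geq320DL^2$, we may apply
Lemma~\ref{lem:spread} to $J_0$. Each slot of $J_0$ then induces a graph of
maximum degree less than $s$.

Assign a different team to each $k\in J_0$. Call the present members of
$I_k$ \emph{old}, and let $Z$ be the set of old actuators still in slot
$k$. We perform $4sL$ rounds, each using a new slot of the team. In a
round, choose a conflict-free set $Z'\subseteq Z$ with $|Z'|\geq|Z|/s$.
At least $2D$ slots of the team are unused, and each member of $Z'$ has
neighbors in at most $D$ of them. By averaging, there are an unused slot
$\ell$ and a set $X\subseteq Z'$ with $|X|\geq|Z'|/2$ such that no edge
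joins $X$ to $I_\ell$. Push $X$ to slot $\ell$. This slot remains
conflict-free, and $|Z|$ is multiplied by at most $1-1/(4s)$.

After the last round, $|Z|\leq2^Le^{-L}<1$. Slot $k$ then contains only
actuators from the prepared union of its team, so it is conflict-free too.
The expected number of pushes is $O(tM^2+|J|M)=O(|J|^2)$.
\end{proof}

To handle larger degrees, we repeatedly split the slots into two sets and
almost halve the degree. This reduction follows Alon's approach to strong
coloring \cite{Alon}.

\begin{theorem}[Complete repair]\label{thm:main}
There is an absolute constant $C$ with the following property. If the
smallest nonzero controllability index satisfies
\begin{equation}\label{eq:main}
 \nu\geq C\Delta\log^5(2\rho\Delta),
\end{equation}
then every compatible partition can be transformed into a conflict-free one
by compatible exchanges. A randomized procedure does so in an expected
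number of $O(N^2\Theta)$ steps.
\end{theorem}

\begin{proof}
Fix an integer $C_2\geq6\max\{C_0,C_1,320\}$. Let $L$ be the least positive
integer with $\rho C_2\Delta L^5\leq2^L$, and put $n=C_2\Delta L^5$. Then
$\log(2\rho\Delta)\leq L=O(\log(2\rho\Delta))$. Choose $C$ so that
\eqref{eq:main} implies $\nu\geq n$. The last $n$ slots then form a working
set of slots of equal size. Theorem~\ref{thm:early} clears all earlier
slots, and we do not touch them again.

Set $D_0=\Delta$. As long as $D_i>210^4L^2$, define
\[
 \eta_i=21\,(L^2/D_i)^{1/4},\qquad D_{i+1}=\tfrac12(1+\eta_i)D_i.
\]
Here $\eta_i<0.1$, so $D_{i+1}<0.55D_i$ and the sequence stops. Also,
$\eta_i<0.9\eta_{i+1}$ whenever both are defined. Hence $\sum_i\eta_i<1$,
and $1\leq D_i\leq3\Delta2^{-i}$ for every term. Therefore
\begin{equation}\label{eq:sizes}
 \lfloor n2^{-i}\rfloor\geq\lfloor C_2D_iL^5/3\rfloor
 \geq\max\{C_1,320\}\,D_iL^5.
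\end{equation}

At level $i$, we will have divided the last $n$ slots into $2^i$ sets $J$,
each of size $\lfloor n2^{-i}\rfloor$ or $\lceil n2^{-i}\rceil$ and with
$\Delta_J\leq D_i$. This holds at level zero. Suppose $D_i>210^4L^2$, and
consider one such set $J$. By \eqref{eq:sizes}, Lemma~\ref{lem:spread}
applies. Afterward, every actuator of $E_J$ has at most $s=12\sqrt{D_i}$
neighbors in each slot of $J$.

Pair the slots of $J$. Divide each pair between two new sets by an
independent fair coin, and put an unpaired slot in either set. Fix an
actuator of $E_J$, and let $z_k$ be its number of neighbors in slot $k$.
The paired slots contribute a sum of terms $\pm(z_k-z_\ell)$ to the
difference between its numbers of neighbors in the two sets. The squares of
these terms have sum at most $\sum_{k\in J}z_k^2\leq sD_i$. By Hoeffding's
inequality, the contribution exceeds $\sqrt{6LsD_i}$ in absolute value with
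probability at most $2e^{-3L}$. Since $2^{L+1}e^{-3L}<1/2$, a random split
works for all actuators with probability at least $1/2$. We redraw the
coins until it does. Both new sets then have maximum degree at most
\[
 \tfrac12\bigl(D_i+\sqrt{6LsD_i}+s\bigr)
 \leq\tfrac12\bigl(D_i+21L^{1/2}D_i^{3/4}\bigr)=D_{i+1}.
\]

At the last level, $D_i\leq210^4L^2$. By \eqref{eq:sizes},
Proposition~\ref{prop:small} with $D=\lfloor D_i\rfloor$ clears each set.
A set $J$ at any level costs $O(|J|^2)$ pushes in expectation. Level $i$
therefore costs $O(n^22^{-i})$, and the whole procedure costs $O(N^2)$
pushes.
\end{proof}

\paragraph{Repair procedure}
Clear the early slots one at a time. Split the remaining slots until the
degrees are small. In each part, build the teams, confine the conflicts to
the helpers, and empty the helpers into the teams. Every change is made by
the walk of Proposition~\ref{prop:half}, so every intermediate schedule
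preserves all tail reachability spaces. The other operations are random
choices, greedy choices and degree counts. Neither $\Gamma$ nor any count
of exchange partners has to be known. For rational $A$ and $G$, the
procedures of Theorems~\ref{thm:early} and~\ref{thm:main} therefore run in
expected polynomial time.

\subsection{A consequence for matroids}

\begin{corollary}[Conflict-free bases]\label{cor:matroid}
Let the ground set of a matroid of rank $\rho\geq1$ be partitioned into $N$
bases, and let $H$ be a graph on this set with maximum degree
$\Delta\geq1$. Suppose $N\geq C\Delta\log^5(2\rho\Delta)$. Then the ground
set has a partition into $N$ conflict-free bases. Given an independence
oracle, a randomized algorithm finds one in expected polynomial time. If
the matroid is representable in characteristic zero, such a partition can
be reached from the given one by single symmetric exchanges.
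\end{corollary}

\begin{proof}
Regard the bases as $N$ slots of equal size. The arguments of
Sections~\ref{sec:early} and~\ref{sec:complete} use the system only through
pushes satisfying (P1) and (P2). For disjoint bases $I_k,I_\ell$ of any
matroid and any $X\subseteq I_k$, there is a set $X'\subseteq I_\ell$ such
that $(I_k\setminus X)\cup X'$ and $(I_\ell\setminus X')\cup X$ are bases
\cite{Greene,Woodall}. It can be found in polynomial time by matroid
intersection, using only the restriction to $I_k\cup I_\ell$; see
\cite{Woodall} and \cite[Section~1.1]{OS}. This operation satisfies (P1)
and (P2), which proves the first two assertions.

A finite matroid representable in characteristic zero is representable over
$\mathbb C$. Use one such representation in every slot, so that the map in
\eqref{eq:map} is the identity. The proof of Proposition~\ref{prop:half}
remains valid with squared absolute values in place of squares. It provides
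pushes made of single symmetric exchanges.
\end{proof}

\section{Limits of exchange repair}

The first two examples use decoupled chains. Let $A$ be nilpotent, with
Jordan chains of lengths $n_1,\ldots,n_\rho\leq N$, sending each chain
vector to the next. Give chain $j$ exactly $n_j$ actuators, all with input
column equal to its first vector. The lengths are then the controllability
indices. The space $V_k$ has one coordinate for each chain of length at
least $N-k+1$. Hence a partition is compatible exactly when, for every $j$,
each of the last $n_j$ slots contains one actuator of chain $j$. Compatible
exchanges swap two actuators of the same chain.

The first example is the usual lower-bound construction for strong
coloring.

\begin{proposition}[Linear dependence on the degree]\label{prop:lower}
Let $\Delta\leq\nu\leq2\Delta-1$ and $N\geq\nu$. There are a system with
$\rho=3$ and smallest nonzero controllability index $\nu$, and a graph of
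maximum degree $\Delta$, such that compatible partitions exist and each has
conflicts in at least $2\Delta-\nu$ slots.
\end{proposition}

\begin{proof}
Take chains of lengths $N,\nu,\nu$. Choose $\Delta$ actuators in each of
the last two chains, and join the two sets by a complete bipartite graph.
Each set occupies $\Delta$ of the last $\nu$ slots. The sets therefore meet
in at least $2\Delta-\nu$ slots.
\end{proof}

With $\nu=\Delta$, this shows that Theorem~\ref{thm:early} must exclude at
least $\Delta$ slots. With $\nu=2\Delta-1$, it shows that the threshold in
Theorem~\ref{thm:main} must be at least $2\Delta$. A long horizon cannot
replace the condition on $\nu$.

\begin{proposition}[Strict descent]\label{prop:descent}
Let $N\geq2$ and $2(N-1)\leq\Delta(\rho-2)$. There are a system with $N$
slots of size $\rho$, a graph of maximum degree at most $\Delta$, and a
compatible partition with one conflict such that no compatible exchange
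reduces the number of conflicts.
\end{proposition}

\begin{proof}
Take $\rho$ chains of length $N$ and any compatible partition. Join two
actuators $a,b\in I_1$. Their chains contain $2(N-1)$ further actuators.
Join each of these to one member of $I_1\setminus\{a,b\}$, using no member
more than $\Delta$ times. The only conflict is $\{a,b\}$. An exchange that
removes it brings one of those further actuators into slot~1, where it
meets its neighbor.
\end{proof}

For $\Delta=1$ and $\rho=2N$, condition~\eqref{eq:main} holds in this
example once $N$ is large. Thus Theorem~\ref{thm:main} must allow exchanges
that do not reduce the number of conflicts.

The last example shows that the existence of a conflict-free schedule does
not imply that exchanges can reach one.

\begin{proposition}[An unreachable repair]\label{prop:frozen}
There is a two-slot system with eight actuators and one forbidden pair that
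has a conflict-free compatible partition, and also a compatible partition
from which no sequence of compatible exchanges removes the conflict.
\end{proposition}

\begin{proof}
Label the actuators $a,a',b,b',c,c',e,e'$. Let their input columns span a
six-dimensional subspace $V\subset\R^8$, with all linear relations
generated by
\[
 g_a-g_{a'}+g_c-g_{c'}=0,\qquad g_b-g_{b'}+g_e-g_{e'}=0.
\]
Let $f_1,f_2$ be a basis of a complement of $V$, and put $Af_1=Af_2=0$. Let
$A$ send the columns of $a,a',b,b'$ to $f_1$ and the other four columns to
$f_2$. This respects both relations, and $(r_1,r_2)=(2,6)$.

The basis condition in slot~1 requires $I_1$ to contain one member of each
of $\{a,a',b,b'\}$ and $\{c,c',e,e'\}$. The condition in slot~2 requires
$I_1$ to contain one member of each of $\{a,a',c,c'\}$ and $\{b,b',e,e'\}$.
So there are two types of compatible partitions. In the first, $I_1$ meets
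$\{a,a'\}$ and $\{e,e'\}$. In the second, it meets $\{b,b'\}$ and
$\{c,c'\}$. An exchange changes one member of $I_1$ and cannot change the
type. Forbid the pair $\{b,b'\}$. It is a conflict in every partition of
the first type and in none of the second.
\end{proof}

\section{Discussion}

Time invariance supplies the maps \eqref{eq:map} between the quotient
spaces, and these maps supply enough exchanges for repair in every system
with a compatible schedule. Conflicts can always be confined to a final
segment of the horizon whose length is nearly linear in $\Delta$ and
polylogarithmic in $\rho$. Under \eqref{eq:main}, they can be removed from
that segment as well.

The constants are large and have not been optimized. The condition of
\cite{KKrepair} remains useful for systems with few slots and many exchange
partners, and it gives shorter sequences when it applies. We do not know
whether $\nu\geq C\Delta$ already guarantees repair by single exchanges, or
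whether the bound on their number can be made polynomial in $d$ alone under
\eqref{eq:main}. We also do not know whether the last assertion of
Corollary~\ref{cor:matroid} holds for all matroids. Our results give no
bound on the control energy of the repaired schedule.

\end{document}
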